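# OPTIMAL SMOOTHNESS OF GRADIENT SELECTIONS OF THE α-SUBDIFFERENTIAL IN DIMENSIONS FOUR AND HIGHER

Claude

*Autonomous unpublished manuscript*

**Abstract**

It is shown that the α-subdifferential of every Lipschitz function on $\mathbb R^n$ has a selection which is a gradient and has modulus of continuity $O(h\log(1/h))$, with a constant independent of $n$. For every $n\ge4$, a Lipschitz function is constructed for which this order of the uniform modulus on $\mathbb R^n$ cannot be improved. In particular, its α-subdifferential contains no globally Lipschitz gradient field. The main step is a logarithmic lower bound for a class of nonlinear order-preserving smoothing operators in the plane. Optimality for $n=2,3$ is left open.

*Keywords and phrases:* Lipschitz functions, α-subdifferential, Goldstein subdifferential, gradient selections, Lasry–Lions regularization, Riesz products.

## 1. α-Potentials of Lipschitz Functions

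The set-valued mapping $D_\alpha f$ goes back to Proudnikov [7], [8]. In [9], its support function is differentiated to obtain substitutes for Hessian matrices in a Newton-type method. We recall the definition.

Fix $\alpha,c>0$, and let $f:\mathbb R^n\to\mathbb R$ be $L$-Lipschitz. Denote by $\eta(x)$ the set of curves
$$r(\tau)=x+\tau g+o(\tau),\qquad 0\le\tau\le\alpha,$$
such that $|g|=1$, the function $o$ is $c$-Lipschitz, $o(\tau)/\tau\to0$ as $\tau\to+0$, and $f$ is differentiable at $r(\tau)$ for almost every $\tau$. The α-subdifferential is
$$D_\alpha f(x)=\overline{\rm co}\Big\{\alpha^{-1}\int_0^\alpha\nabla f(r(\tau))\,d\tau\ \Big|\ r\in\eta(x)\Big\}.$$

We call $F\in C^1(\mathbb R^n)$ an *α-potential* of $f$ if $\nabla F(x)\in D_\alpha f(x)$ for all $x$, and we put
$$\omega_F(h)=\sup_{|x-y|\le h}|\nabla F(x)-\nabla F(y)|.$$
How smooth can an α-potential be made? If its gradient were Lipschitz, its Hessians would be bounded symmetric matrices defined almost everywhere. Methods of smooth optimization applied to $F$ could then be used to solve $0\in D_\alpha f(x)$.

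For the Goldstein subdifferential [4], the convex hull of the Clarke subdifferentials over a ball, the answer is immediate: any mollification of $f$ over that ball gives a $C^\infty$ potential with bounded Hessian. Related Steklov averages are used to define second-order objects in [10]. However, a curve in $\eta(x)$ spends a time of order at least $h$ within distance $h$ of $x$, so the averaging kernel available here is singular.

Indeed, let $F_0(x)$ be the mean of $f(x+\tau g)$ over $0\le\tau\le\alpha$ and $|g|=1$. Then $F_0=f*\Gamma$, where the probability density $\Gamma$ is proportional to $|y|^{1-n}$ on $|y|<\alpha$. Almost every ray from $x$ belongs to $\eta(x)$, so $F_0$ is an α-potential, and
$$\omega_{F_0}(h)\le L\sup_{|y|\le h}\|\Gamma(\cdot+y)-\Gamma\|_{L^1}=O\big(h\log(1/h)\big),$$
with a constant depending on $n$.

One might expect a nonlinear construction to remove this logarithm. Nonlinear constructions give bounded solutions of the critical divergence equation where linear ones cannot [2]. They also give $C^{1,1}$ subsolutions of Tonelli Hamilton–Jacobi equations on compact manifolds [1], and these are gradient selections of convex-valued mappings. Our result shows that here they remove the dependence on $n$ but, for $n\ge4$, not the logarithm.

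**Theorem 1.1.** (a) *There is an absolute constant $C$ such that, for all $n\ge1$ and $\alpha,c>0$, every $L$-Lipschitz $f:\mathbb R^n\to\mathbb R$ has an α-potential with*
$$\omega_F(h)\le CL\,\frac{h}{c\alpha}\log\Big(e+\frac{c\alpha}{h}\Big),\qquad h>0 .$$

(b) *For every $n\ge4$ there are a bounded Lipschitz $f:\mathbb R^n\to\mathbb R$ and $b>0$ such that, for all $\alpha,c>0$, every α-potential of $f$ satisfies*
$$\liminf_{h\to+0}\frac{\omega_F(h)}{h\log(1/h)}\ge\frac{b}{(1+c)\alpha}.$$

In Section 2 we prove (a) by applying the Lasry–Lions regularization [5] in a weighted space of curves. Section 3 gives a lower bound for nonlinear smoothing operators in the plane. Testing second derivatives against a density built scale by scale is an idea from Ornstein's non-inequality [6] and its proof by laminates [3]. We combine it with a Riesz product and Stein's integration by parts in random coefficients. In Section 4 we construct a single function of four variables, each α-potential of which contains such an operator.

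Throughout, $C$ denotes absolute constants, which may change from line to line.

## 2. Construction of an α-Potential

Replacing $f$ by $f(\alpha\,\cdot)/(\alpha L)$, we assume in this section that $\alpha=L=1$. Fix a unit vector $g$ and put
$$p(x,q)=\max_{v\in D_1f(x)}(v,q),\qquad J_x(\gamma)=\int_0^1f(x+tg+\gamma(t))\,dt .$$

**Lemma 2.1.** *If $\gamma(0)=0$ and $\gamma$ is $(c/4)$-Lipschitz, then for all $x,h\in\mathbb R^n$*
$$J_{x+h}(\gamma)-J_x(\gamma)\le p(x,h)+16|h|^2/c .$$

**Proof.** Let $h\neq0$ and $s=8|h|/c$. Put $\zeta(t)=3t^2-2t^3$ on $[0,1]$ and $\zeta(t)=1$ for $t\ge1$. For $|y|\le2|h|$, the function $o_y(t)=\zeta(t/s)(\gamma(t)+y)$ satisfies $o_y(t)/t\to0$ and
$$|o_y'|\le\frac3{2s}\Big(\frac{cs}4+2|h|\Big)+\frac c4=c .$$
By the theorems of Rademacher and Fubini, for almost every such $y$ the function $f$ is differentiable almost everywhere along both curves $x+tg+o_y(t)$ and $x+y+tg+\gamma(t)$. The first belongs to $\eta(x)$, and the two coincide for $t\ge s$. Hence
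$$(\nabla_yJ_{x+y}(\gamma),h)\le p(x,h)+2s|h|\quad\text{for a.e. }|y|\le2|h|.$$
The function $y\mapsto J_{x+y}(\gamma)$ is Lipschitz. Integrating over segments parallel to $[0,h]$ and passing to the limit proves the lemma. □

Let $H$ be the Hilbert space of locally absolutely continuous curves $\gamma:(0,\infty)\to\mathbb R^n$ with
$$\|\gamma\|^2=\int_0^\infty\big(t|\gamma'|^2+4|\gamma|^2/t\big)\,dt<\infty .$$
In the variable $u=\log t$ this is $\int(|\gamma_u|^2+4|\gamma|^2)\,du$. Therefore $H$ has the reproducing kernel
$$K(t,s)=\tfrac14\min(t/s,\,s/t)^2,$$
and $|\gamma(t)|\le\|\gamma\|/2$. Write $|\gamma|_1=\int_0^1|\gamma(t)|\,dt$.

**Lemma 2.2.** *If $\gamma\in H$ and $|\langle\gamma,\theta\rangle|\le a|\theta|_1$ for all $\theta\in H$, then $\gamma(+0)=0$ and $|\gamma'|\le2a/3$.*

**Proof.** By the Hahn–Banach theorem, $\langle\gamma,\theta\rangle=\int_0^1(w,\theta)\,dt$ for some $w$ with $|w|\le a$. Thus $\gamma(t)=\int_0^1K(t,s)w(s)\,ds$. Both claims follow from $\int_0^\infty K(t,s)\,ds=t/3$ and $|\partial_tK|=2K/t$. □

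**Proof of Theorem 1.1(a).** Put $\lambda=c/8$ and define
$$E_x(\beta)=\min_{\gamma\in H}\Big[J_x(\gamma)+\frac{\|\gamma-\beta\|^2}{4\lambda}\Big],\qquad
\Psi_x(\theta)=\max_{\beta\in H}\Big[E_x(\beta)-\frac{\|\beta-\theta\|^2}{2\lambda}\Big],$$
$$F(x)=\Psi_x(0).$$
The minimum is attained because $J_x$ is Lipschitz and, by dominated convergence, weakly sequentially continuous. The maximum is attained because $E_x-\|\cdot\|^2/(4\lambda)$ is continuous and concave. Both $J_x$ and $E_x$ are 1-Lipschitz for the seminorm $|\cdot|_1$, and $F$ is 1-Lipschitz.

*The inclusion.* Given $x$ and $h$, let $\beta$ be the maximizer for $\Psi_{x+h}(0)$, and let $\gamma$ be a minimizer for $E_x(\beta)$. Varying each in a direction $\theta$, we get
$$|\langle\beta,\theta\rangle|\le\lambda|\theta|_1,\qquad|\langle\gamma-\beta,\theta\rangle|\le2\lambda|\theta|_1 .$$
By Lemma 2.2 with $a=3\lambda$, the curve $\gamma$ satisfies the assumptions of Lemma 2.1. Consequently,
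$$F(x+h)-F(x)\le E_{x+h}(\beta)-E_x(\beta)\le J_{x+h}(\gamma)-J_x(\gamma)\le p(x,h)+16|h|^2/c .$$
Hence $\nabla F(x)\in D_1f(x)$ wherever $F$ is differentiable.

*The modulus.* As in [5], $\Psi_x+\|\cdot\|^2/(2\lambda)$ is convex, being a maximum of affine functions. The function
$$\Psi_x(\theta)-\frac{\|\theta\|^2}{2\lambda}=\max_\beta\Big[E_x(\beta)-\frac{\|\beta\|^2}{4\lambda}-\frac{\|\beta-2\theta\|^2}{4\lambda}\Big]$$
is concave, since the bracket is jointly concave. Thus
$$|\Psi_x(\theta)+\Psi_x(-\theta)-2\Psi_x(0)|\le\|\theta\|^2/\lambda .\tag{1}$$

Take $\tau=\min(1,|h|/c)$ and $\theta(t)=\min(t/\tau,1,1/t)\,h$. Then
$$\|\theta\|^2=|h|^2\big(5+4\log(1/\tau)\big),\qquad|J_{x\pm h}(\gamma)-J_x(\gamma\pm\theta)|\le\tau|h|/2\quad(\gamma\in H).$$
The second relation gives $|F(x\pm h)-\Psi_x(\pm\theta)|\le\tau|h|/2$. With $\Omega(t)=(t/c)\log(e+c/t)$, we obtain from (1)
$$|F(x+h)+F(x-h)-2F(x)|\le C|h|\,\Omega(|h|).$$
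At a point of differentiability, summing the increments of the sequence $2^j(F(x+2^{-j}h)-F(x))$ yields
$$|F(x+h)-F(x)-(\nabla F(x),h)|\le C|h|\sum_{j\ge1}\Omega(2^{-j}|h|)\le C|h|\,\Omega(|h|).$$

Let $x,y$ be two such points and $|h|=|x-y|$. Expanding $F(y+h)-F(y)$ once at $x$ and once at $y$, we find $|\nabla F(x)-\nabla F(y)|\le C\Omega(|x-y|)$. So the almost everywhere defined gradient of the Lipschitz function $F$ extends continuously. Therefore $F\in C^1$ and $\omega_F\le C\Omega$. □

## 3. Order-Preserving Smoothing in the Plane

Let $S=[0,1]^2$, and let $\mathcal U$ be the set of 1-Lipschitz functions on $\mathbb R^2$ vanishing outside $S$. For a fixed $\rho>0$ put
$$m_x(w)=\int_0^1\min_{|y-x|\le\rho\tau}w(y)\,d\tau .$$
We study arbitrary maps $T:\mathcal U\to C^1(\mathbb R^2)$ such that
$$Tv(x)-Tu(x)\ge m_x(v-u)\qquad(u,v\in\mathcal U,\ x\in\mathbb R^2).\tag{2}$$
Such a map preserves order and is nonexpansive in the uniform norm.

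**Theorem 3.1.** *There is an absolute constant $b>0$ with the following property. If $T$ satisfies (2) and $\omega(h)=\sup_{u\in\mathcal U}\omega_{Tu}(h)$, then*
$$\liminf_{h\to+0}\frac{\omega(h)}{h\log(1/h)}\ge\frac b\rho .$$

For the proof we construct a random function $u_N\in\mathcal U$ with $N$ scales, and a density $\sigma_N$ favoring the points where $u_N$ has a dip at many scales. We then show that the mean of $\int Tu_N\,\Delta\sigma_N$ grows at least linearly in $N$.

We first fix a large integer $\ell$ and then a small $\kappa>0$, both independent of $N$, $T$ and $\rho$. Put
$$M=\ell^4,\qquad R=\ell^3,\qquad\varepsilon=\kappa^2,\qquad h_k=M^{-k}.$$
The letter $A$ denotes constants depending only on $\ell$, so $A\kappa$ is as small as we wish.

**The function.** The lines $x_1,\,x_2,\,x_1-x_2\in h_k\mathbb Z$ define nested triangulations $\mathcal T_k$ of $S$. The hat function
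$$\phi(y)=\max\big(0,\,1-\max(|y_1|,|y_2|,|y_1-y_2|)\big)$$
is even, has integral 1 and vanishes for $|y|\ge\sqrt2$. Its integer translates sum to 1.

For $Q\in\mathcal T_{k-1}$, let $Z(Q)$ consist of the points $z\in h_k\mathbb Z^2$ for which the closed disk $B(z,Rh_k)$ lies in the interior of $Q$. The union $Z_k$ of these sets is the set of *nodes of level $k$*. Different levels have no common nodes. To each node of level $k=1,\dots,N$ attach $\phi_z=\phi((\cdot-z)/h_k)$ and a random variable $\xi_z$. These variables are independent and uniform on $[-1,1]$, and $\mathsf E$ denotes their expectation.

Put $u_0=0$. For $Q\in\mathcal T_{k-1}$ let $P_Q$ be the constant gradient of $u_{k-1}$ on $Q$, and define
$$a_Q=\varepsilon(1-|P_Q|^2),\qquad u_k=u_{k-1}+h_k\sum_{Q\in\mathcal T_{k-1}}a_Q\sum_{z\in Z(Q)}\xi_z\phi_z .$$
For $x\in S$ off the grid lines, let $Q_k\in\mathcal T_k$ contain $x$, and write $P_k,a_k$ for $P_{Q_k},a_{Q_k}$. Then
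$$P_k=P_{k-1}+a_{k-1}V_k,\qquad V_k=\sum_{z\in Z_k}\xi_z(\nabla\phi)\Big(\frac{x-z}{h_k}\Big),\qquad|V_k|\le4,\tag{3}$$
and therefore
$$\frac{1-|P_k|^2}{1-|P_{k-1}|^2}=1-2\varepsilon(P_{k-1},V_k)-\varepsilon a_{k-1}|V_k|^2\in[1-9\varepsilon,\,1+8\varepsilon].\tag{4}$$
By induction, $|P_k|<1$. Thus $u_N\in\mathcal U$ for all $\xi$, and $u_N$ depends polynomially on $\xi$.

**The density.** Let $Q'\in\mathcal T_k$ lie in $Q\in\mathcal T_{k-1}$. Call $Q'$ *good* if every $z\in h_k\mathbb Z^2$ within distance $3h_k$ of $Q'$ belongs to $Z(Q)$ and has $|\xi_z|\le1-1/\ell$. Otherwise call it *bad*. Set $\kappa_Q=\kappa$ on $\mathcal T_0$, and
$$\kappa_{Q'}=\begin{cases}\min(2\kappa_Q,\kappa)&\text{if }Q'\text{ is good},\\ \kappa_Q/(4M)&\text{if }Q'\text{ is bad}.\end{cases}$$
We abbreviate $\kappa_k=\kappa_{Q_k}$.

Fix a smooth, bounded, nondecreasing function $\mu$ on $[0,\infty)$ with $\mu(t)=t^2$ on $[0,4]$. Fix also a smooth cutoff $0\le\chi\le1$, equal to 1 on $[0,1/4]$ and to 0 on $[1/2,\infty)$. Put
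$$\psi(y)=-\int_{|y|}^\infty\mu(t)\chi(t/R)\,\frac{dt}t .$$
Its Laplacian is $t^{-1}\big(\mu(t)\chi(t/R)\big)'$ at $t=|y|$. Hence
$$\psi(y)=0\ \ (|y|\ge R/2),\qquad\nabla\psi(y)=y\ \ (|y|\le4),\qquad\Delta\psi\ge-CR^{-2}.\tag{5}$$
For $z\in Z(Q)$ of level $k$, define
$$\psi_z(x)=\kappa_Q\,\psi\Big(\frac{x-z}{h_k}+P_Q\Big),\qquad\sigma_0=1,\qquad\sigma_k=\sigma_{k-1}\Big(1+\sum_{z\in Z_k}\xi_z\psi_z\Big).$$
The shift by $P_Q$ will push the slope back toward zero. The factors $\kappa_Q$ will let a coarser level absorb the negative contribution of each finer one.

The function $\psi_z$ is supported in $B(z,Rh_k)$ and depends only on variables of levels below $k$. At most $A$ terms of each sum are nonzero near any point. Differentiating $\log\sigma_k$ and summing geometric series gives
$$\frac12\le\frac{\sigma_k}{\sigma_{k-1}}\le\frac32,\qquad h_k|\nabla\sigma_k|+h_k^2|\Delta\sigma_k|\le A\kappa\,\sigma_k .\tag{6}$$
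In particular, $\sigma_k$ varies by a factor of at most $1+A\kappa\le2$ on each triangle of $\mathcal T_k$. Also, $\sigma_k-1$ is supported in the interior of $S$.

For each $x$, the sequence $\sigma_k(x)$ is a positive martingale. Hence $\widetilde{\mathsf E}X=\mathsf E\int_SX\sigma_N\,dx$ defines a probability $\widetilde{\mathsf P}$ on the pairs $(x,\xi)$. If $X$ depends only on $x$ and on levels at most $k$, then $\sigma_N$ may be replaced by $\sigma_k$.

**Lemma 3.1.** *Let $G_k$ be the event that $Q_k$ is good, $\kappa_{k-1}>\kappa/2$ and $|P_{k-1}|^2\le1/2$. Then $\sum_{k=1}^N\widetilde{\mathsf P}(G_k)\ge N/2$.*

**Proof.** Condition on the levels below $k$ and on $Q_{k-1}=Q$. By (6), the joint law of $x\in Q$ and the variables of level $k$ has density at most 3 relative to the uniform law. If $Q_k$ is bad, then either ${\rm dist}(x,\partial Q)\le(R+5)h_k$, or one of at most $C$ nearby variables exceeds $1-1/\ell$ in absolute value. Therefore
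$$\widetilde{\mathsf P}(Q_k\text{ is bad})\le C(R/M+1/\ell)\le C/\ell .\tag{7}$$

The definition of $\kappa_k$ implies
$$\log\frac{\kappa_k}{\kappa_{k-1}}\ge\log2\cdot\mathbf 1_{\{\kappa_{k-1}\le\kappa/2\}}-\log(8M)\cdot\mathbf 1_{\{Q_k\text{ bad}\}} .$$
The left sides have a nonpositive sum, since $\kappa_N\le\kappa_0$. By (7),
$$\sum_k\widetilde{\mathsf P}(\kappa_{k-1}\le\kappa/2)\le CN\,\frac{\log\ell}\ell .\tag{8}$$

It remains to control the slopes. For $|P|<1$, (5) gives
$$\int\psi(y+P)\nabla\phi(y)\,dy=-\int(y+P)\phi(y)\,dy=-P .$$
Since $\mathsf E\xi_z^2=1/3$, the conditional mean of $V_k$, under the same conditioning as above, is
$$\frac1{3\int_Q\sigma_{k-1}}\sum_{z\in Z(Q)}\int\sigma_{k-1}\psi_z\,(\nabla\phi)\Big(\frac{x-z}{h_k}\Big)dx=\frac{\nu\kappa_Q}3\big(-P_Q+O(A\kappa)\big).$$
Here $\nu=h_k^2\,\#Z(Q)/|Q|$ lies in $[1/2,1]$ for large $\ell$. Thus
$$\widetilde{\mathsf E}(P_{k-1},V_k)\le-\tfrac16\widetilde{\mathsf E}\,\kappa_{k-1}|P_{k-1}|^2+A\kappa^2 .$$
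On the other hand, (4) yields
$$0\le-\widetilde{\mathsf E}\log(1-|P_N|^2)\le2\varepsilon\sum_k\widetilde{\mathsf E}(P_{k-1},V_k)+CN\varepsilon^2 .$$
As $\varepsilon=\kappa^2$, it follows that $\sum_k\widetilde{\mathsf E}\,\kappa_{k-1}|P_{k-1}|^2\le A\kappa^2N$. Consequently,
$$\sum_k\widetilde{\mathsf P}\big(\kappa_{k-1}>\kappa/2,\ |P_{k-1}|^2>1/2\big)\le A\kappa N .\tag{9}$$
For large $\ell$ and then small $\kappa$, the lemma follows from (7)–(9). □

Now fix $\xi$ and a point $x\in S$ off the grid lines. Define numbers $w_z$ and a function $W$ on $\mathbb R^2$ by
$$w_z=\tfrac12(1-\xi_z^2)\,\Delta(\sigma_{k-1}\psi_z)(x)\quad(z\in Z_k),\qquad W=\sum_zw_z\frac{\partial u_N}{\partial\xi_z}.$$

**Lemma 3.2.** *Put $B_k=B(x,h_k)$ and $d_k=\sigma_{k-1}(x)\kappa_{k-1}a_{k-1}/h_k$. Then*
$$W\ge\frac1{4\ell}\sum_{1\le k\le N,\ Q_k\text{ good}}d_k\mathbf 1_{B_k}-1\qquad\text{on }\mathbb R^2 .$$

**Proof.** Let $z\in Z(Q)$ have level $k$, and write $\partial=\partial/\partial\xi_z$. We first show that
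$$\partial u_N=a_Qh_k(\phi_z+e_z),\qquad|e_z|\le\varepsilon,\qquad{\rm supp}\,e_z\subset{\rm supp}\,\phi_z .\tag{10}$$
Apply (3) at an arbitrary point off the grid lines. We have $|\partial P_k|\le2a_Q$, and $\partial P_k=0$ outside ${\rm supp}\,\phi_z$. For $j\ge k$ we have $|\partial a_j|\le2\varepsilon|\partial P_j|$ and $\partial V_{j+1}=0$, so $|\partial P_{j+1}|\le2|\partial P_j|$. Hence $\partial(u_{j+1}-u_j)$ vanishes outside ${\rm supp}\,\phi_z$, and
$$|\partial(u_{j+1}-u_j)|\le h_{j+1}|\partial a_j|\le2\varepsilon a_Qh_k(2/M)^{j-k+1}.$$
Summing over $j\ge k$ proves (10).

Let $W_k$ be the contribution of level $k$ to $W$. It involves only the nodes $z\in Z(Q_{k-1})$ with $|z-x|\le Rh_k$. There are at most $A$ of them, and $W_k$ vanishes outside $B(x,(R+2)h_k)\subset B_{k-1}$. By (6) and (10),
$$W_k=d_k\sum_z\tfrac12(1-\xi_z^2)\lambda_z(\phi_z+e_z),\qquad\lambda_z=(\Delta\psi)\Big(\frac{x-z}{h_k}+P_{k-1}\Big)+O(A\kappa).$$
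For small $\kappa$, (5) gives $\lambda_z\ge-CR^{-2}$ for all these nodes, and $\lambda_z\ge1$ when $|z-x|\le3h_k$. Moreover, $\sum_z|\lambda_ze_z|\le A\varepsilon\le R^{-2}$.

Suppose $Q_k$ is good and $y\in B_k$. Every point $z\in h_k\mathbb Z^2$ with $\phi((y-z)/h_k)\ne0$ lies within $3h_k$ of $x$. It is therefore a node, and $1-\xi_z^2\ge1/\ell$. The values $\phi_z(y)$ at these nodes sum to 1. In all cases we obtain
$$W_k\ge\frac{d_k}{2\ell}\,\mathbf 1_{\{Q_k\text{ good}\}}\mathbf 1_{B_k}-CR^{-2}d_k\mathbf 1_{B_{k-1}} .\tag{11}$$

By (4) and (6), $d_{k+1}/d_k\le2M\kappa_k/\kappa_{k-1}$. This ratio is at most $4M$ if $Q_k$ is good, and at most $1/2$ if it is bad. Assign the negative term of level $j$ in (11) to the largest $k<j$ for which $Q_k$ is good. The terms assigned to $k$ are supported in $B_k$, and their total size is at most
$$8CMR^{-2}d_k=8C\ell^{-2}d_k\le d_k/(4\ell).$$
The terms with no such $k$ have total size at most $2CR^{-2}d_1\le1$, since $d_1=\kappa\varepsilon M$. Summing (11) completes the proof. □

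**Proof of Theorem 3.1.** Consider
$$I=\mathsf E\int_STu_N(x)\,\Delta\sigma_N(x)\,dx,\qquad\Delta\sigma_N=\sum_{k=1}^N\sum_{z\in Z_k}\xi_z\,\Delta(\sigma_{k-1}\psi_z).$$
For fixed $x$, the function $\xi\mapsto Tu_N(x)$ is Lipschitz, and $\sigma_{k-1}\psi_z$ does not depend on $\xi_z$. The identity $\int_{-1}^1tG(t)\,dt=\frac12\int_{-1}^1(1-t^2)G'(t)\,dt$ therefore gives
$$I=\int_S\mathsf E\sum_zw_z\,\frac{\partial\,Tu_N(x)}{\partial\xi_z}\,dx .$$

By Rademacher's theorem, for almost every $\xi$ the inner sum is the derivative of $Tu_N(x)$ in the direction $w=(w_z)$. Apply (2) to $u_N(\xi)$ and $u_N(\xi+sw)$, divide by $s$, and let $s\to+0$. This shows that the inner sum is at least $m_x(W)$. By Lemma 3.2,
$$m_x(W)\ge\frac1{4\ell\rho}\sum_{Q_k\text{ good},\ h_k\le\rho}\sigma_{k-1}\kappa_{k-1}a_{k-1}-1 .$$
On $G_k$ we have $\kappa_{k-1}a_{k-1}\ge\kappa^3/4$, and always $\sigma_{k-1}\ge\frac23\sigma_k$. Let $k_0$ be the number of $k\ge1$ with $h_k>\rho$. Lemma 3.1 gives
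$$I\ge\frac{\kappa^3}{24\ell\rho}\Big(\frac N2-k_0\Big)-1 .\tag{12}$$

For an upper bound, let $F=Tu_N$, and let $F^*$ be its mollification at radius $h_N$. Then $|\nabla F-\nabla F^*|\le\omega(h_N)$ and $|\Delta F^*|\le C\omega(h_N)/h_N$. By (6),
$$\int_SF\Delta\sigma_N=\int_S(\sigma_N-1)\Delta F^*-\int_S(\nabla F-\nabla F^*,\nabla\sigma_N)\le C\frac{\omega(h_N)}{h_N}\int_S(\sigma_N+1).$$
Hence $I\le C\omega(h_N)/h_N$. Since $h_N=M^{-N}$ and $\omega$ is nondecreasing, comparison with (12) proves the theorem. □

## 4. Optimality of the Logarithm

Put $\rho=(1+c)\alpha$. The curves in $\eta(X)$ have speed at most $1+c$. Thus every α-potential satisfies, for all $X,q\in\mathbb R^n$,
$$(\nabla F(X),q)\ge\int_0^1\inf_{|Y-X|\le\rho\tau}(\nabla f(Y),q)\,d\tau ,\tag{13}$$
where the infimum is over points of differentiability.

We place a dense family of functions from $\mathcal U$ on separate planes in $\mathbb R^4$ and join each pair by a long corridor. Integrating (13) along a corridor will give (2).

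**Proof of Theorem 1.1(b).** Write points of $\mathbb R^4$ as $(x,s,t)$ with $x\in\mathbb R^2$, and let $e_1=(1,0)$. If $n>4$, take $f$ independent of the remaining coordinates and set them equal to zero below.

*Construction of $f$.* Choose $v_1,v_2,\ldots\in\mathcal U$ so that every element of $\mathcal U$ is the uniform limit of a subsequence. Note that $|v_k|\le1$. For an interval $I$, let $\chi_I(s)=\max(0,1-{\rm dist}(s,I))$. For $k\ge1$ and $1\le i<j$ put
$$I_k=[k^3-k,\,k^3+k],\qquad I_{ij}=[i^3-i,\,j^3+j],\qquad\Lambda_{ij}=[i^3+i,\,j^3-j].$$
The functions $\chi_{I_k}$ have disjoint supports.

For a fixed pair $i<j$, let $\theta$ be the continuous function equal to 0 to the left of $\Lambda_{ij}$, equal to 1 to its right, and affine on it. Let $\gamma(s)=i^{-1}{\rm dist}(s,\mathbb R\setminus\Lambda_{ij})$. Then $|\theta'|,|\gamma'|\le1/i$. Define
$$f_{ij}(x,s)=\chi_{I_{ij}}(s)\big(v_i+\theta(s)(v_j-v_i)\big)\big(x-\gamma(s)e_1\big)+\sum_{k\ne i,j}\chi_{I_k}(s)v_k(x).$$
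These functions are uniformly bounded and uniformly Lipschitz.

If $i<k<j$ and $|s-k^3|\le k+1$, then
$${\rm dist}(s,\mathbb R\setminus\Lambda_{ij})\ge3k^2-5k+1\ge k(k-1)\ge ik,$$
so $\gamma(s)\ge k$. Every function in $\mathcal U$ vanishes when its first argument is outside $(0,1)$. It follows that
$$f_{ij}(x,s)=v_k(x)\qquad\text{for every }k,\ \ s\in I_k,\ \ |x|\le k,\tag{14}$$
and
$$f_{ij}(x,s)=\big(v_i+\theta(s)(v_j-v_i)\big)\big(x-\gamma(s)e_1\big)\qquad\text{for }s\in I_{ij},\ \ |x-\gamma(s)e_1|\le i .\tag{15}$$

Enumerate the pairs $i<j$. Assign to them successive intervals $[t_{ij}-i,\,t_{ij}+i]$ of the $t$-axis, separated by gaps of length 1. Set $f(x,s,t)=f_{ij}(x,s)$ on the corresponding interval. Interpolate affinely in $t$ across the gaps, and let $f$ be independent of $t$ to the left of the first interval. Then $f$ is bounded and Lipschitz, and it does not depend on $\alpha$ or $c$.

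*Comparison of two planes.* Let $F$ be an α-potential of $f$, and put $F_k(x)=F(x,k^3,0)$. By (14), $f$ is independent of $t$ in the region $s\in I_k$, $|x|\le k$. Applying (13) in both directions of the $t$-axis gives
$$F(x,k^3,t)=F_k(x)\qquad\text{for all }t,\ \text{if }|x|+\rho<k .$$

Fix $x$ and $j>i>|x|+2\rho$, and put $w=v_j-v_i$. Consider the path
$$X(s)=(x+\gamma(s)e_1,\ s,\ t_{ij}),\qquad i^3\le s\le j^3 .$$
At its ends, $F$ takes the values $F_i(x)$ and $F_j(x)$. If $Y=(y,s',t')$ and $|Y-X(s)|\le\rho\tau$ with $\tau\le1$, then
$$|y-\gamma(s')e_1-x|\le\rho\tau+\rho/i .\tag{16}$$
In particular, $f$ is given by (15) near $Y$.

Suppose $s$ is farther than $\rho$ from the endpoints and the midpoint of $\Lambda_{ij}$. Then $\theta$ and $\gamma$ are affine near $[s-\rho,s+\rho]$. At every such $Y$ where $f$ is differentiable,
$$(\nabla f(Y),X'(s))=\theta'(s)\,w(y-\gamma(s')e_1).$$
Since $w$ is 2-Lipschitz, (13) and (16) give
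$$\pm\frac d{ds}F(X(s))\ge\theta'(s)\big(m_x(\pm w)-2\rho/i\big).$$

The remaining values of $s$ have measure at most $6\rho$. For them, (15) and the bounds on $\theta'$ and $\gamma'$ give $|(\nabla f(Y),X'(s))|\le C/i$. Hence $|\frac d{ds}F(X(s))|\le C/i$ by (13), and also $|\theta'(s)m_x(\pm w)|\le2/i$. Integrating, with $\int\theta'=1$, we conclude that
$$\pm\big(F_j(x)-F_i(x)\big)\ge m_x\big(\pm(v_j-v_i)\big)-C\rho/i .\tag{17}$$

*Passage to the limit.* If $\omega_F(h)$ does not tend to zero as $h\to+0$, there is nothing to prove. Otherwise the gradients $\nabla F_k$ are uniformly bounded and equicontinuous.

Let $u\in\mathcal U$, and take a subsequence along which $v_k\to u$ uniformly. By (17), the corresponding functions $F_k$ converge locally uniformly to a limit $Tu$, which does not depend on the subsequence. By the Arzelà–Ascoli theorem, $Tu\in C^1$ and $\omega_{Tu}\le\omega_F$. Passing to the limit in (17) shows that $T$ satisfies (2). Theorem 3.1 now gives the required bound. □

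**Remark 4.1.** Part (b) uses only (13). It therefore holds for every class of curves from $x$ with speed at most $1+c$. If the class contains almost every ray from $x$, then $F_0$ is still a potential, so the optimal order for $n\ge4$ is again $h\log(1/h)$. This covers the variant in [10], where the curves are smooth and $o(\tau)/\tau\to0$ uniformly.

Inequality (13) also describes the Minkowski average of the Goldstein subdifferentials over radii in $(0,\rho)$. For our $f$, each of these subdifferentials contains a smooth, globally Lipschitz gradient field, while their average contains none.

**Remark 4.2.** For $c>1$ the obstruction is global and comes from the requirement that the selection be a gradient. In fact, for every Lipschitz $f$, the mapping $D_\alpha f$ has a constant selection on each open ball $B$ of radius $(c-1)\alpha/(3(n+1))$.

To see this, let $K$ be the closed convex hull of the gradients of $f$ in $B$, and let $h_K$ be its support function. After subtracting a linear function from $f$, the centroid of $K$ in its affine hull is 0. Minkowski's classical centroid inequality then gives $-K\subset nK$.

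Take $x\in B$ and a point of differentiability $z\in B$. Consider the curve that goes from $x$ to $y$ at unit speed, continues to $z$ at speed $c-1$, and then rests. For almost every $y$ close to $x$, it belongs to $\eta(x)$ and arrives at a time $\vartheta\alpha\le\alpha/(n+1)$. Its averaged gradient $v$ satisfies
$$(v,q)\ge(1-\vartheta)(\nabla f(z),q)-\vartheta nh_K(q).$$
Letting $(\nabla f(z),q)$ approach $h_K(q)\ge0$, we see that the support function of $D_\alpha f(x)$ is nonnegative. So $0\in D_\alpha f(x)$ throughout $B$. A periodic partition of unity combines these local constants into a $C^\infty$ selection on $\mathbb R^n$ with bounded derivatives of every order.

**Remark 4.3.** For $n=1$ the logarithm is unnecessary, since $F'(x)=(f(x+\alpha)-f(x))/\alpha$ defines an α-potential with Lipschitz derivative. We do not know whether every Lipschitz function on $\mathbb R^2$ or $\mathbb R^3$ has an α-potential with globally Lipschitz gradient.
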